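# How Many Treatments Can Be Grouped Efficiently? Statistical Query Limits for Group-structured Individualized Treatment Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Group outcome weighted learning (GROWL; Ma, Zeng and Liu, 2023) partitions $M$ treatments into $K$ groups, recommends a group, and samples within it in proportion to the propensity scores. Its polynomial convergence rate is proved for $M=o(\log n)$. We show that, for procedures using polynomially many statistical queries, this condition can be relaxed to $M=O(\log n)$ and no further. Exhaustive search, by contrast, has a polynomial rate for all $M\le n^{1-\varepsilon}$. We assume that $K$ is fixed, the propensities are known, and an optimal partition satisfies a geometric noise condition and has group propensities at least $1/Z$, where $Z>K$.

More precisely, let $L$ be the smaller of $M/\log n$ and a bound on $\sum_a\sup_x p(a|x)$. For large $L$ and $M\le n^{1-\varepsilon}$, the optimal statistical query regret is $n^{-\Theta(1/\log L)}$ up to constant factors. The lower bound is unconditional in this model and allows the output to be any randomized rule. A polynomial-time concave relaxation attains the upper bound. For general polynomial-time procedures we give reductions from noisy parity and from local pseudorandom generators.

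**Keywords:** Computational lower bound, Group structure, Individualized treatment rules, Propensity score, Statistical queries.

## 1. Introduction

An individualized treatment rule (ITR) uses a patient's covariates to choose a treatment. When treatments are numerous, each is observed on few patients, and inverse propensity weights become unstable. Ma, Zeng and Liu (2023) addressed this with GROWL, which learns a partition of the treatments together with a rule for choosing a group. Because the final treatment is sampled in proportion to its propensity, only the propensity of the group has to be inverted.

Their Theorem 6 gives recovery of an optimal partition and a polynomial rate for the value. It allows covariate-dependent propensities and does not require treatments in a group to be equivalent. However, for fixed $K$ it requires $M=o(\log n)$, a severe limit for a method aimed at many treatments. The condition looks like an artifact of a union bound, and statistically it is one (Proposition 1 below). But $M=O(\log n)$ is also the range in which all partitions can be examined in polynomial time. We ask whether any efficient method can go beyond it.

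Existing work does not answer this question. The fusion methods of Ma, Zeng and Liu (2022) and Zhu et al. (2025) have guarantees when treatments in a group share the same mean outcome. Aouali and Sakhi (2026) exhibit plateaus and many local maxima in inverse propensity objectives with many actions, but these results concern particular objectives and parametrizations. Choosing one group resembles assortment optimization under a mixed logit model, which is NP-hard to approximate (Désir, Goyal and Zhang, 2022). That hardness does not constrain a learner free to return any rule. To our knowledge, no computational lower bound for such a learner against the GROWL benchmark has been published.

The main contributions of this article are as follows. We work in the setting of Section 2.1 with $M\le n^{1-\varepsilon}$.

First, whenever $M/\log n\to\infty$, we construct examples that satisfy all the other hypotheses of that Theorem 6, including its gap condition. On them, polynomially many statistical queries yield neither an optimal partition nor a polynomial rate. The difficulty comes from the group propensity in the denominator, the same device that stabilizes GROWL.

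Second, we give a matching polynomial-time algorithm. The two bounds identify the relevant feature of the design as $\sum_a\sup_xp(a|x)$, which measures how strongly covariates steer the assignment. If it is bounded, a polynomial rate is attainable for all $M\le n^{1-\varepsilon}$.

Third, we give conditional hardness results for arbitrary polynomial-time procedures.

The proofs use several ideas from learning theory. The statistical query model is due to Kearns (1998), and our moment argument follows Feldman, Perkins and Vempala (2015). The link between polynomial approximation and the complexity of agnostic learning appears in Shalev-Shwartz, Shamir and Sridharan (2011) and Dachman-Soled et al. (2015). Daniely, Linial and Shalev-Shwartz (2013) obtained a sample–time trade-off from sparse covariates. What is new here is the embedding into optimal treatment partitions, the relaxation, and the resulting characterization.

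Section 2 gives the framework, the examples and the algorithm. Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. Methodology

### 2.1 Framework of Learning Group-structured ITRs

Let $(X,A,R)\sim\mathbb P$, with covariates $X\in\mathcal X\subseteq[0,1]^d$, treatment $A\in\mathcal A$ and outcome $R\in[0,1]$. Write $p(a|x)>0$ for the propensity and $\mu(a|x)=\mathbb E[R\mid X=x,A=a]$. Under the usual identification conditions, a randomized rule $\pi$ has value $\mathcal V(\pi)=\mathbb E\sum_a\pi(a|X)\mu(a|X)$. For a nonempty $G\subseteq\mathcal A$, put
$$p(G|x)=\sum_{a\in G}p(a|x),\qquad \mu(G|x)=\sum_{a\in G}\frac{p(a|x)}{p(G|x)}\,\mu(a|x).$$

Following Ma, Zeng and Liu (2023), a partition $\delta=(G_1,\dots,G_K)$ and a decision rule $D:\mathcal X\to[K]$ have value $\mathcal V_1(\delta,D)=\mathbb E\,\mu(G_{D(X)}|X)$. Let $\mathcal V_1^*(\delta)=\max_D\mathcal V_1(\delta,D)$ and $\mathcal V^*=\max_\delta\mathcal V_1^*(\delta)$, and let $\Delta^*$ be the set of optimal partitions. The gap and the regret are
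$$\Psi=\tfrac12\min_{\delta\notin\Delta^*}\{\mathcal V^*-\mathcal V_1^*(\delta)\},\qquad \operatorname{Reg}(\pi)=\{\mathcal V^*-\mathcal V(\pi)\}^+ .$$

Fix $K\ge2$, $Z>K$, $d\ge1$ and $q,U>0$. All constants may depend on these five numbers.

**Assumption 1.** *Some $\delta^*=(G_1,\dots,G_K)\in\Delta^*$ and some $D^*$ with $D^*(x)\in\arg\max_j\mu(G_j|x)$ satisfy the following.*

*(a) $p(G_j|x)\ge1/Z$ for all $j$ and $x$.*

*(b) $\mathbb E[\eta(X)e^{-\Delta(X)^2/t}]\le Ut^{qd/2}$ for all $t>0$. Here $\eta(x)=\max_j\mu(G_j|x)-\min_j\mu(G_j|x)$, and $\Delta(x)$ is the distance from $x$ to $\{x'\in\mathcal X:D^*(x')\ne D^*(x)\}$.*

Part (a) implies the bound $|R/p(\delta^*(A)|X)|\le Z$ assumed for GROWL. Part (b) is its generalized geometric noise assumption whenever the best group is unique at every $x$.

Let $\mathcal P(M,\Lambda)$ consist of the distributions with at most $M$ treatments that satisfy Assumption 1 and
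$$\sum_{a\in\mathcal A}\sup_xp(a|x)\le\Lambda .$$
The logarithm of this sum is known as maximal leakage (Issa, Wagner and Kamath, 2020). The sum equals one when assignment ignores the covariates. It never exceeds $M$, so $\mathcal P(M,M)$ places no restriction on it.

Procedures know $p$ and the numbers $\sup_xp(a|x)$, and may return any randomized rule. We consider two kinds.

A *polynomial-time procedure* receives $n$ independent observations. It computes its rule, and evaluates it at a given $x$, in time $n^{O(1)}$. We ignore exponentially small rounding errors.

A *statistical query (SQ) procedure* adaptively chooses functions $\varphi(X,A,R)\in[-1,1]$. An oracle answers each with some number within $n^{-1/2}$ of $\mathbb E\varphi$. The procedure may randomize and has unlimited computing time. This models methods that use the data through averages, such as objective values and gradients, known up to sampling error. Let $\mathfrak R_n^\alpha(M,\Lambda)$ be the minimax expected regret with at most $n^\alpha$ queries, where the maximum is over $\mathcal P(M,\Lambda)$ and valid oracles.

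### 2.2 A Family of Hard Examples

Put $\theta=\min\{Z-K,1\}$ and $Z_0=K+\theta$. Fix integers $k\ge1$ and $B\ge2$, and a distribution $Q$ of $(\mathbf u,y)\in[B]^k\times\{\pm1\}$. We define a distribution $\mathbb P_Q$.

*Covariates.* Let $X=(j,\mathbf u,\mathbf s)$. The stratum $j\in[K]$ and the signs $\mathbf s\in\{\pm1\}^k$ are uniform, $\mathbf u$ follows $Q$, and the three are independent. To regard $X$ as a point of $[0,1]^d$, place the covariate values of stratum $j$, in lexicographic order and equally spaced, in the interval $[(j-1)/K,(j-\frac12)/K]$ of the first axis.

*Treatments.* There are $K$ anchor treatments $1,\dots,K$ and $2kB$ auxiliary treatments $(i,u,s)\in[k]\times[B]\times\{\pm1\}$. Each anchor has weight $1$, and each auxiliary treatment has weight $\omega_0=\theta/(8kB)$. At $x=(j,\mathbf u,\mathbf s)$, each of the $k$ treatments $(i,u_i,s_i)$ receives the extra weight $\omega_1=3\theta/(4k)$. The weights sum to $Z_0$, and $p(a|x)$ is the weight of $a$ divided by $Z_0$.

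*Outcomes.* Let $\xi(\mathbf u,\mathbf s)=\mathbb E_Q[y\mid\mathbf u]\prod_is_i$, taken as zero when $\mathbf u$ has probability zero. The outcome is Bernoulli with mean $\frac12+\gamma\tau(x,a)$, where the score $\tau$ is as follows.

| Stratum | Anchor $j$ | Other anchors | Auxiliary treatments |
|---|---|---|---|
| $j=1$ | $\xi/(2Z_0)$ | $-1$ | $0$ |
| $j=2$ | $0$ | $-1$ | $0$ |
| $j\ge3$ | $0$ | $-1$ | $-1$ |

The constant $\gamma\in(0,\frac12]$ is small enough that $2\gamma e^{-1/(4K^2t)}\le Ut^{qd/2}$ for all $t>0$.

For $\sigma=(\sigma_1,\dots,\sigma_k)$ with $\sigma_i\in\{\pm1\}^B$, write $\mathbb P_\sigma$ for the example in which $\mathbf u$ is uniform and $y=\prod_i\sigma_i(u_i)$. In stratum 1, anchor 1 is better than the auxiliary treatments for some patients and worse for others. A good partition groups it with auxiliary treatments that tend to displace it when it is worse.

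### 2.3 A Concave Relaxation and Its Implementation

Our algorithm learns the weight $\pi(a|x)/p(a|x)$ directly. For $f:\mathcal X\times\mathcal A\to\mathbb R$, put $S_f(x)=\sum_ap(a|x)f(x,a)^+$ and define
$$\Phi(f)=\mathbb E\big[Rf(X,A)-\{S_f(X)-1\}^+\big],\tag{1}$$
$$\pi_f(a|x)=p(a|x)\left[\frac{f(x,a)^+}{\max\{1,S_f(x)\}}+\{1-S_f(x)\}^+\right].$$
The functional $\Phi$ is concave, and $\pi_f$ is a valid rule. Lemma 9 shows that $\mathcal V(\pi_f)\ge\Phi(f)$.

Divide $[0,1]^d$ into $J^d$ equal cubes, and let $\iota(x)$ be the cube containing $x$. Lemma 10 supplies a radius $\Gamma$ and features $\psi(x)$ built from products of fewer than $k$ propensity scores. Set $f_w(x,a)=\langle w_{\iota(x),a},\psi(x)\rangle$.

**Algorithm 1.**

1. Set $w_1=0$ and $W=\Gamma\sqrt{MJ^d}$.
2. For $t=1,\dots,n$, let $g_t$ be a supergradient at $w_t$ of the integrand in (1), evaluated on observation $t$. Project $w_t+Wn^{-1/2}g_t$ onto the Euclidean ball of radius $W$ to obtain $w_{t+1}$.
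3. Return $\pi_{f_{\bar w}}$, where $\bar w=n^{-1}\sum_{t\le n}w_t$.

The choices of $k$ and $J$ are given in the proof of Theorem 3.

## 3. Theoretical Properties

For comparison, we first record a routine bound for unlimited computation.

**Proposition 1.** *Exhaustive search over partitions and histogram decision rules attains expected regret at most $C\{n^{-q/(2q+1)}+\sqrt{M/n}\}$ on $\mathcal P(M,M)$.*

The main results involve two constants in $(0,1)$:
$$\rho_-=\frac{\min\{Z-K,1\}}{14},\qquad \rho_+=\frac{\sqrt{Z-K+1}-1}{\sqrt{Z-K+1}+1}\le\frac{Z-K}{4}.$$

### 3.1 Lower Bound

**Theorem 2 (Lower bound for the partition and the value).** *There is $c>0$ with the following property. For every $\alpha\ge1$ and $\varepsilon\in(0,1)$ there is $L_0$ such that, for all $n,L\ge L_0$, the class $\mathcal P(L\log n,L)$ contains a finite family with a common distribution of $(X,A)$ and with*
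$$p(a|x)\ge c/|\mathcal A|,\qquad \Psi\ge cL^{-1}\rho_-^{(1+\varepsilon)\log n/\log L}.$$
*For a uniformly chosen member and a suitable valid oracle, every SQ procedure with at most $n^\alpha$ queries satisfies:*

*(I) any partition $\widehat\delta$ that it returns has $\Pr(\widehat\delta\in\Delta^*)\le2/n$;*

*(II) any rule $\widehat\pi$ that it returns has $\mathbb E\operatorname{Reg}(\widehat\pi)\ge c\,\rho_-^{(1+\varepsilon)\log n/\log L}$.*

Suppose $M_n/\log n\to\infty$, however slowly, and take $L=\min\{M_n/\log n,\log n\}$. The examples then have at most $M_n$ treatments, bounded group weights, geometric noise and a gap $\Psi=n^{-o(1)}$. This gap dominates the polynomially small error $\epsilon_n$ in Theorem 6 of Ma, Zeng and Liu (2023), so only that theorem's growth condition on $M_n$ fails. Yet with polynomially many queries the probability of finding an optimal partition tends to zero, and the regret is at least $n^{-o(1)}$.

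The proof has two steps. First, the reciprocal of a group propensity has correlation at least $\rho_-^k$ with a parity of $k$ treatment memberships. An optimal partition exploits this correlation, so any competitive rule must predict the parity. Second, the parity is undetectable by polynomially many queries once $B^k$ sufficiently exceeds $n$, and this needs only about $2kB$ treatments.

### 3.2 Convergence Rate

**Theorem 3 (Upper bound).** *For every $\varepsilon\in(0,1)$ there are $C$ and $L_0$ with the following property. If $M\le n^{1-\varepsilon}$, $L\ge L_0$ and $\min\{\Lambda,M/\log n\}\le L$, then Algorithm 1 runs in polynomial time and*
$$\sup_{\mathcal P(M,\Lambda)}\mathbb E\operatorname{Reg}(\widehat\pi)\le C\rho_+^{(1-\varepsilon)\log(n/M)/\log L}.$$
*An SQ procedure with at most $n^4$ queries attains the same bound.*

**Corollary 4.** *Fix $\alpha\ge4$ and $\varepsilon\in(0,1)$. Let $K\le M_n\le n^{1-\varepsilon}$ and $\Lambda_n\ge1$. Put $L_n=\min\{\Lambda_n,M_n/\log n\}$ and $\mathfrak R_n=\mathfrak R_n^\alpha(M_n,\Lambda_n)$.*

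*(I) $\mathfrak R_n=O(n^{-r})$ for some $r>0$ if and only if $L_n=O(1)$.*

*(II) $\mathfrak R_n\to0$ if and only if $L_n\le n^{o(1)}$.*

*(III) If $L_n\to\infty$ and $M_n=n^{o(1)}$, then $\mathfrak R_n=n^{-\kappa_n/\log L_n}$, where*
$$\log(1/\rho_+)-o(1)\le\kappa_n\le\log(1/\rho_-)+o(1).$$

Taking $\Lambda_n=M_n$ in (I) gives the threshold $M_n=O(\log n)$. For $Z\le K+1$, part (III) places $\kappa_n$ asymptotically between $\log\frac4{Z-K}$ and $\log\frac{14}{Z-K}$. The ratio of these bounds tends to one as $Z\downarrow K$.

The condition $Z>K$ is necessary. If $Z=K$, every group of $\delta^*$ has propensity $1/K$. The proof of Theorem 3 with $\psi\equiv1$ and $\Gamma=K$ then gives a polynomial rate for all $M\le n^{1-\varepsilon}$ and all $\Lambda$.

### 3.3 General Polynomial-time Procedures

Methods that inspect individual observations, including GROWL's dual solver, are not literally SQ procedures. For them we use two standard problems.

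In *learning parity with noise* (LPN), one receives pairs $(\mathbf a_i,y_i)$ with independent uniform $\mathbf a_i\in\mathbb F_2^m$. The task is to decide whether the $y_i$ are independent fair bits or $y_i=\langle\mathbf a_i,\mathbf z\rangle+e_i$, where $\mathbf z$ is uniform and the $e_i$ are independent Bernoulli$(1/8)$.

The second problem is to break Goldreich's local generator. We use the assumption of Daniely and Vardi (2021).

**Assumption 2.** *For every $t>1$ there are $k$ and $P:\{\pm1\}^k\to\{\pm1\}$ with the following property as $B\to\infty$. Draw a uniform $z\in\{\pm1\}^B$ and $B^t$ independent uniform ordered $k$-tuples $\mathbf u$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the labels $P(z_{u_1},\dots,z_{u_k})$ from independent fair signs with advantage above $1/3$.*

**Theorem 5 (Reductions).**

*(I) Under Assumption 2, for every $\varepsilon\in(0,1)$, no polynomial-time procedure has expected regret tending to zero uniformly over $\mathcal P(n^\varepsilon,n^\varepsilon)$.*

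*(II) There are $c,C>0$ with the following property. Let $0<r\le\frac12$ and $L,n^r\ge C$. Suppose a procedure using $n$ observations and time $T$ has expected regret at most $n^{-r}$ on $\mathcal P(L\log n,L)$. Then, for every integer $m$ with $C\log n\le m\le cr\log L\log n$, LPN in dimension $m$ with $\lceil Lm\rceil$ equations can be decided with error at most $1/3$ in time polynomial in $T$, $n$ and $L$.*

By (II), a polynomial rate in polynomial time with only $(\log n)^{1+\varepsilon}$ treatments would solve LPN with $m^{1+\varepsilon}$ equations in time $2^{O(m/\log m)}$. The best bound we know for this problem is $2^{O(m/\log\log m)}$ (Lyubashevsky, 2005).

## 4. Discussion

In the SQ model, the logarithmic limit in the theory of GROWL is the right one at that theory's level of generality. It persists when every propensity is at least of order $1/M$ and the groups are almost balanced. Bounded $\sum_a\sup_xp(a|x)$ removes it, which covers trials whose randomization ignores the covariates.

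The results have several limits. Our examples are not homogeneous within groups, and their propensities and outcomes are rough functions of $x$. Theorem 6 of Ma, Zeng and Liu (2023) permits both features, but our lower bounds say nothing about exactly homogeneous or smooth submodels. Algorithm 1 returns a randomized rule rather than a partition, and it uses Assumption 1(a), which is stronger than a bound on the weighted outcome. Outside the SQ model our hardness results are conditional. Finally, $\rho_-$ and $\rho_+$ are far apart for large $Z$, and we have not determined the exact constant in Corollary 4(III).

## Appendix A. Useful Lemmas

Put $c_0=\gamma/(2KZ_0)$. For a rule $\pi$ in the example $\mathbb P_Q$, define
$$\operatorname{Cor}(\pi)=\mathbb E\big[\pi\big(1\,\big|\,(1,\mathbf u,\mathbf s)\big)\,\xi(\mathbf u,\mathbf s)\big].$$

**Lemma 6 (Small regret requires prediction).** *Every $\mathbb P_Q$ belongs to $\mathcal P(K+2kB,B+1)$, with a unique best group at every $x$ in Assumption 1. If $\mathbb E_Q[y\prod_i\sigma_i(u_i)]\ge\beta\ge0$ for some $\sigma$, then every rule satisfies*
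$$\mathcal V^*-\mathcal V(\pi)\ge c_0\{\beta\rho_-^k-\operatorname{Cor}(\pi)\}.$$

**Lemma 7 (Gap).** *Under $\mathbb P_\sigma$ we have $\Psi\ge c_0\rho_-^k/(4B)$. A given partition is optimal for at most $2^k$ values of $\sigma$.*

**Lemma 8 (Approximation error).** *Under Assumption 1, some $D_J$ that is constant on each of the $J^d$ cubes satisfies $\mathcal V^*-\mathcal V_1(\delta^*,D_J)\le CJ^{-qd}$.*

**Lemma 9 (Relaxation).** *For bounded $f$ and $f'$, we have $\mathcal V(\pi_f)\ge\Phi(f)$ and $|\Phi(f)-\Phi(f')|\le2\,\mathbb E|f(X,A)-f'(X,A)|$.*

**Lemma 10 (Features).** *Let $\mathbb P\in\mathcal P(M,\Lambda)$ and $k\ge1$, and put*
$$H=\min\{\Lambda,\,e(1+M/k)\},\qquad\Gamma=\sqrt{2k}\,(1+Z)^kH^{k/2}.$$
*From $p$ alone one can construct a random map $\psi$ with $\|\psi(x)\|\le1$ and dimension at most $\max\{nk,H^k\}$. It is computable in time polynomial in $M$ and this bound. For each group $G$ of $\delta^*$ there is a vector $w_G$, depending on the same randomness, such that $\|w_G\|\le\Gamma$ and, for every $x$,*
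$$\mathbb E\big|p(G|x)\langle w_G,\psi(x)\rangle-1\big|\le2\rho_+^k+2\Gamma/\sqrt n .$$

We also use three published facts.

**(F1)** If $Y$ is a polynomial of degree at most $k$ in independent fair signs and $v\ge2$, then $\mathbb E|Y|^v\le(v-1)^{kv/2}(\mathbb EY^2)^{v/2}$ (O'Donnell, 2014, Theorem 9.21).

**(F2)** The mean of a random vector in the Euclidean unit ball of $\mathbb R^N$ can be estimated within distance $C\epsilon$ by $2N$ statistical queries of tolerance $\epsilon$, where $C$ is universal (Feldman, Guzmán and Vempala, 2017).

**(F3)** Let $\mathbf A$ be a uniform $N\times m$ binary matrix. Let $\mathbf v\in\mathbb F_2^N$ be independent of it, with collision probability $\varpi$. On average over $\mathbf A$, the conditional distribution of $\mathbf v^\top\mathbf A$ is within total variation distance $\frac12\sqrt{2^m\varpi}$ of uniform (the leftover hash lemma; Håstad et al., 1999).

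## Appendix B. Proofs of Theorems

**Proof of Proposition 1.** Maximize the empirical mean of
$$\frac{R\,\mathbb I[A\in G_{D(X)}]}{\max\{p(G_{D(X)}|X),\,1/Z\}}$$
over all partitions and all $D$ constant on the cubes. There are at most $K^{M+J^d}$ candidates, and the displayed variable lies in $[0,Z]$. Its expectation is at most $\mathcal V_1(\delta,D)$, with equality for $\delta=\delta^*$. Hoeffding's maximal inequality and Lemma 8 bound the expected regret by $C\{J^{-qd}+\sqrt{(M+J^d)/n}\}$. Take $J=\lceil n^{1/((2q+1)d)}\rceil$. ∎

**Proof of Theorem 2.** Set
$$B=\Big\lfloor\frac L{K+2}\Big\rfloor,\qquad k=\Big\lceil\frac{(1+\varepsilon)\log n}{\log L}\Big\rceil,\qquad v=\frac{4(\alpha+2)}{\varepsilon}.$$
For $L_0$ large and $L\ge L_0$ we have $(B/v)^{1+\varepsilon}\ge L^{1+\varepsilon/2}$. Enlarging $L_0$ if necessary, all $n,L\ge L_0$ satisfy
$$(B/v)^k\ge n^{1+\varepsilon/2},\qquad k\le\log n,\qquad\rho_-^k\ge2n^{-2},\qquad2^{k(B-1)}\ge n.\tag{2}$$
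Thus $K+2kB\le L\log n$ and $B+1\le L$. By Lemma 6 the family $\{\mathbb P_\sigma\}$ lies in $\mathcal P(L\log n,L)$. Its propensities are at least $\omega_0/Z_0\ge\theta/(4Z_0|\mathcal A|)$, and Lemma 7 gives the gap.

Let $\sigma$ be uniform, and write $\xi_\sigma=\prod_is_i\sigma_i(u_i)$. For a fixed function $\chi(\mathbf u,\mathbf s)\in[-1,1]$, put
$$Y_\chi(\sigma)=\mathbb E_{\mathbf u,\mathbf s}[\chi\,\xi_\sigma]=B^{-k}\sum_{\mathbf u}\mathbb E_{\mathbf s}\Big[\chi(\mathbf u,\mathbf s)\prod_is_i\Big]\prod_i\sigma_i(u_i).$$
The $B^k$ monomials in $\sigma$ are orthonormal, have degree $k$ and have mean zero. Hence $\mathbb EY_\chi=0$ and $\mathbb EY_\chi^2\le B^{-k}$. By (F1), Markov's inequality and (2),
$$\Pr(|Y_\chi|>n^{-1/2})\le\{n(v/B)^k\}^{v/2}\le n^{-\alpha-2}.\tag{3}$$

Let $\mathbb P_0$ be the example with uniform $\mathbf u$ and $\xi\equiv0$. For a query $\varphi$ we have $\mathbb E_{\mathbb P_\sigma}\varphi-\mathbb E_{\mathbb P_0}\varphi=Y_\chi(\sigma)$, where, with $x=(1,\mathbf u,\mathbf s)$,
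$$\chi(\mathbf u,\mathbf s)=\frac{c_0}{Z_0}\{\varphi(x,1,1)-\varphi(x,1,0)\}\in[-1,1].$$
Let the oracle return $\mathbb E_{\mathbb P_0}\varphi$ whenever this is valid, and the true mean otherwise.

Fix the internal randomness of the procedure, and run it on the answers $\mathbb E_{\mathbb P_0}\varphi$. This produces at most $n^\alpha$ queries and outputs $\delta_0,\pi_0$, none of which depends on $\sigma$. By (3), the actual run coincides with this run except with probability at most $n^{-2}$.

Lemma 7 and (2) now give $\Pr(\widehat\delta\in\Delta^*)\le n^{-2}+2^{k-kB}\le2/n$. Moreover, $\operatorname{Cor}(\pi_0)$ has the form $Y_\chi(\sigma)$, so its mean is zero. Since $|\operatorname{Cor}(\widehat\pi)-\operatorname{Cor}(\pi_0)|\le1$, we get $\mathbb E\operatorname{Cor}(\widehat\pi)\le n^{-2}\le\rho_-^k/2$. Lemma 6 with $\beta=1$ yields
$$\mathbb E\operatorname{Reg}(\widehat\pi)\ge\tfrac12c_0\rho_-^k\ge\tfrac12c_0\rho_-\cdot\rho_-^{(1+\varepsilon)\log n/\log L}.$$
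Averaging over the internal randomness completes the proof. ∎

**Proof of Theorem 3.** Put $N=n/M\ge n^\varepsilon$ and choose
$$k=\Big\lfloor\frac{(1-\varepsilon)\log N}{\log L}\Big\rfloor,\qquad J=\lfloor N^{\varepsilon/(4d)}\rfloor.$$
If $k=0$, the algorithm returns $p$, and the claim holds with $C=1/\rho_+$. Assume $k\ge1$.

*Approximation.* Let $G(\iota)$ be the group chosen on cube $\iota$ by the rule $D_J$ of Lemma 8. The function
$$f^*(x,a)=\frac{\mathbb I[a\in G(\iota(x))]}{p(G(\iota(x))|x)}$$
has $S_{f^*}\equiv1$, so $\Phi(f^*)=\mathcal V_1(\delta^*,D_J)$. Define $w^\circ_{\iota,a}=\mathbb I[a\in G(\iota)]\,w_{G(\iota)}$. Then $\|w^\circ\|\le W$, and Lemmas 8–10 give
$$\mathbb E\{\mathcal V^*-\Phi(f_{w^\circ})\}^+\le CJ^{-qd}+4\rho_+^k+4\Gamma/\sqrt n.\tag{4}$$

*Optimization.* Condition on $\psi$. The integrand in (1) is concave and 2-Lipschitz in $w$. Let $w^\dagger$ maximize $\Phi(f_w)$ over the ball, and write $\lambda=W/\sqrt n$. Projection gives
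$$\|w_{t+1}-w^\dagger\|^2\le\|w_t-w^\dagger\|^2-2\lambda\langle g_t,w^\dagger-w_t\rangle+4\lambda^2 .$$
Summing over $t$ yields $n^{-1}\sum_t\langle g_t,w^\dagger-w_t\rangle\le3W/\sqrt n$. Given the past, the mean of $g_t$ is a supergradient of $w\mapsto\Phi(f_w)$ at $w_t$. By concavity,
$$\mathbb E\{\Phi(f_{w^\dagger})-\Phi(f_{\bar w})\}\le3W/\sqrt n.\tag{5}$$

In the SQ version, replace $g_t$ by the estimate of its mean from (F2), projected onto the ball of radius 2. Its error is at most $C/\sqrt n$. Since $\|w^\dagger-w_t\|\le2W$, (5) holds with a larger constant.

The difference in (5) is nonnegative, and $\Phi(f_{w^\dagger})\ge\Phi(f_{w^\circ})$. Therefore Lemma 9, (4) and (5) imply
$$\mathbb E\operatorname{Reg}(\widehat\pi)\le C\big\{\rho_+^k+J^{-qd}+\Gamma\sqrt{J^d/N}\big\}.\tag{6}$$

*Parameters.* Since $k\ge1$, we have $k\ge\varepsilon(1-\varepsilon)\log n/(2\log L)$. Whether $\Lambda\le L$ or $M\le L\log n$, it follows that $H\le C_\varepsilon L\log L$. Hence, for $L_0$ large,
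$$\Gamma^2\le(C'_\varepsilon L\log L)^k\le N^{1-\varepsilon/2}.$$
The last two terms of (6) are then at most $CN^{-q\varepsilon/4}$ and $N^{-\varepsilon/8}$. For $L_0$ large, both are at most $C\rho_+^{\log N/\log L}$. Also $\rho_+^k\le\rho_+^{-1}\rho_+^{(1-\varepsilon)\log N/\log L}$, which proves the bound.

Finally, $2kH^k\le\Gamma^2\le n$ and $MJ^d\le n$. Thus $w$ has at most $n^2k$ coordinates, and the running time is polynomial. The SQ version makes at most $2n^3k\le n^4$ queries. ∎

**Proof of Corollary 4.** We have $\mathcal P(L_n\log n,L_n)\subseteq\mathcal P(M_n,\Lambda_n)$. If $L_n\to\infty$ along a subsequence, Theorem 2 gives $\mathfrak R_n\ge n^{-o(1)}$ along it. If $L_n\ge n^b$ along a subsequence for some $b>0$, it gives a positive constant lower bound. The converse statements follow from Theorem 3 with $L=\max\{L_n,L_0\}$. For (III), take logarithms in both theorems. The multiplicative constants are negligible because $\log n/\log L_n\to\infty$, and $\varepsilon$ may be taken arbitrarily small. ∎

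**Proof of Theorem 5.** *A test.* Suppose we have $2n$ independent draws from $Q$ and a number $\beta>0$. A draw $(\mathbf u,y)$ yields an observation from $\mathbb P_Q$: generate $j$, $\mathbf s$ and $A$, and then generate $R$ with $y\prod_is_i$ in place of $\xi$. Run the procedure on $n$ such observations. Average $\widehat\pi(1|(1,\mathbf u,\mathbf s))\,y\prod_is_i$ over the other $n$ draws, using fresh signs. Accept if the average is at least $\beta\rho_-^k/4$.

Put $\epsilon=16/(n\beta^2\rho_-^{2k})$. If $y$ is an independent fair sign, Chebyshev's inequality bounds the acceptance probability by $\epsilon$.

Suppose instead that $Q$ meets the correlation condition of Lemma 6 and that the expected regret is at most $c_0\beta\rho_-^k/40$. Markov's inequality and Lemma 6 give $\operatorname{Cor}(\widehat\pi)\ge\beta\rho_-^k/2$ with probability at least $0.95$. So the test accepts with probability at least $0.95-\epsilon$.

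*(I)* Take an integer $t\ge2/\varepsilon$, the corresponding $k$ and $P$ from Assumption 2, and $n=\lfloor B^t/2\rfloor$. For large $B$ we have $K+2kB\le n^\varepsilon$. By Parseval's identity, $P$ has a Fourier coefficient of magnitude at least $2^{-k/2}$ on some $I\subseteq[k]$.

With probability $1-o(1)$, the entries of $z$ have average $o(1)$. Given such a $z$, the distribution of $(z_{u_1},\dots,z_{u_k})$ is within $o(1)$ of uniform. Take $\sigma_i=z$ for $i\in I$ and $\sigma_i\equiv1$ otherwise, and negate $\sigma_1$ if necessary. The correlation condition then holds with $\beta=2^{-k/2-1}$. Since $k$ is fixed, a uniformly consistent procedure gives the test advantage $0.95-o(1)$. This contradicts Assumption 2.

*(II)* We combine the sample amplification of Lyubashevsky (2005) with the block encoding described by Bangachev et al. (2024). Put
$$b=\Big\lfloor\log_2\frac L{K+6}\Big\rfloor,\qquad B=2^b,\qquad k=\lceil m/b\rceil,\qquad N=\lceil Lm\rceil,$$
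and take $c=1/\{2\log(8/\rho_-)\}$. For $C$ large, $b\ge\log L$, so $k\le1+cr\log n\le\log n$. By Lemma 6, every $\mathbb P_Q$ then lies in $\mathcal P(L\log n,L)$.

Form a new equation by adding $3k$ of the given equations, drawn uniformly with replacement. Let $\mathbf v\in\mathbb F_2^N$ record the selection modulo 2. Two independent selections agree only if their $6k$ indices can be matched in equal pairs. Hence the collision probability is at most
$$(6k-1)!!\,N^{-3k}\le(6k/N)^{3k}\le B^{-3k}\le2^{-3m}.$$

If the labels are fair bits, apply (F3) to the coefficient matrix with the label column appended. The new equation is, on average, within $2^{-m}$ of uniform.

Otherwise, fix $\mathbf z$ and the error vector $\mathbf e$, and apply (F3) conditionally on each value of $\mathbf v^\top\mathbf e$. Conditioning on an event of probability $p_0$ multiplies the collision probability by at most $p_0^{-2}$. Summing over the two values, the new equation is on average within $2^{-m}$ of an equation with uniform coefficients and independent noise. That noise has bias $(1-2|\mathbf e|/N)^{3k}$, where $|\mathbf e|$ is the number of errors. By Chebyshev's inequality, this bias is at least $8^{-k}$ except with probability $7/N$.

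Generate $2n$ equations with independent selections. Replacing them by the ideal equations just described changes probabilities by at most $2n2^{-m}$. Pad each coefficient vector with zeros, and split it into $k$ blocks $u_i\in\mathbb F_2^b\cong[B]$. Write the labels as signs. In the second case, put $\sigma_i(u)=(-1)^{\langle\mathbf z^{(i)},u\rangle}$, where $\mathbf z^{(i)}$ is block $i$ of the padded secret. The correlation condition holds with $\beta=8^{-k}$, and
$$\beta\rho_-^k\ge(\rho_-/8)\,n^{-r/2}.$$
For $C$ large, this gives $n^{-r}\le c_0\beta\rho_-^k/40$, and each of $\epsilon$, $7/N$ and $2n2^{-m}$ is at most $0.01$. The test therefore errs with probability at most $0.08$. ∎

## Appendix C. Proofs of Lemmas

**Proof of Lemma 6.** Call a partition *separated* if its anchors lie in different groups, and in that case let $G_j$ contain anchor $j$. The score of a group is the propensity-weighted average of its scores. Put $F(\delta)=\{\mathcal V_1^*(\delta)-\frac12\}/c_0$. This is $2Z_0$ times the sum over strata of the expected best group score. Every anchor carries at least the fraction $1/Z_0$ of the weight of its group.

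*Partitions that are not separated have $F\le0$.* The only positive score is that of anchor 1 in stratum 1, and it is at most $1/(2Z_0)$. If an anchor $j\ge3$ shares a group with another anchor, then every group scores at most $-1/Z_0$ in stratum $j$, so $F<0$. Otherwise anchors 1 and 2 share a group, and no group has a positive score anywhere.

*Separated partitions.* The group $G_j$ is the unique best group throughout stratum $j$:

- In stratum 1 it scores at least $-1/(2Z_0)$, and the others score at most $-1/Z_0$.
- In stratum 2 it scores $0$, and the others score at most $-1/Z_0$.
- In stratum $j\ge3$ it scores more than $-1$, and the others score $-1$.

Thus $\Delta(x)\ge1/(2K)$ and $\eta(x)\le2\gamma$. Every separated partition therefore satisfies conditions (a) and (b) of Assumption 1.

Let $g$ be the number of auxiliary treatments in $G_1$, and define
$$\zeta_i(u)=\mathbb I[(i,u,-1)\in G_1]-\mathbb I[(i,u,1)\in G_1].$$
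In stratum 1, the score of $G_1$ multiplied by $2Z_0$ is
$$\frac{\xi(\mathbf u,\mathbf s)}{1+\omega_0g+\omega_1\sum_i\mathbb I[(i,u_i,s_i)\in G_1]}.$$
For any $\phi:\{0,1\}\to\mathbb R$,
$$\mathbb E_{s_i}\big[s_i\,\phi(\mathbb I[(i,u_i,s_i)\in G_1])\big]=\tfrac12\zeta_i(u_i)\{\phi(0)-\phi(1)\}.$$
Applying this identity to each of the $k$ signs gives
$$F(\delta)=\lambda(g)\,\mathbb E_Q\Big[y\prod_i\zeta_i(u_i)\Big]-\operatorname{pen}(\delta),\tag{7}$$
where, by partial fractions,
$$\lambda(g)=2^{-k}\sum_{l=0}^k\binom kl\frac{(-1)^l}{1+\omega_0g+\omega_1l}=\frac{k!\,(\omega_1/2)^k}{\prod_{l=0}^k(1+\omega_0g+\omega_1l)}.$$
The term $\operatorname{pen}(\delta)$ comes from the strata $j\ge3$. It is zero if $G_3,\dots,G_K$ contain no auxiliary treatment, and at least $2\omega_0$ otherwise.

At $g=kB$, each factor of the denominator is at most $15/8$. Using $k!\ge e(k/e)^k$, we obtain
$$\lambda(kB)\ge\{\theta/(5e)\}^k\ge\rho_-^k.$$

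Given $\sigma$, put the treatments $(i,u,-\sigma_i(u))$ in $G_1$ and all other auxiliary treatments in $G_2$. This partition has $\zeta=\sigma$, $g=kB$ and no penalty, so $F\ge\beta\rho_-^k$. Some $\sigma$ always has nonnegative correlation, because $\sigma_1$ can be negated. Hence some separated partition is optimal, and Assumption 1 holds. Also,
$$\sum_a\sup_xp(a|x)=\frac{K+\theta/4+3\theta B/2}{Z_0}\le B+1.$$

Finally, discarding all scores other than that of anchor 1 in stratum 1 shows that $\mathcal V(\pi)\le\frac12+c_0\operatorname{Cor}(\pi)$. Subtract this from $\mathcal V^*\ge\frac12+c_0\beta\rho_-^k$. ∎

**Proof of Lemma 7.** Put $\lambda^*=\lambda(kB)$. Under $\mathbb P_\sigma$, the expectation in (7) equals $\Pi=\prod_i\langle\sigma_i,\zeta_i\rangle/B$. The partition constructed above has $F=\lambda^*$, and partitions that are not separated have $F\le0$.

For a separated partition, let $b$ be the number of pairs $(i,u)$ with $\zeta_i(u)=0$. Then $|\Pi|\le e^{-b/B}$ and $g\ge kB-b$. Consequently,
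$$\lambda(g)\le\lambda^*(1+\omega_0b)^{k+1}\le\lambda^*e^{b/(4B)}.$$
If $b\ge1$, this gives $F\le\lambda^*e^{-3/(4B)}\le\lambda^*\{1-1/(2B)\}$. If $b=0$, then $g=kB$, and either $\Pi=1$ or $\Pi\le1-2/B$. A nonzero penalty is at least $\theta/(4kB)\ge\rho_-^k/(2B)$.

Thus the maximum of $F$ is $\lambda^*$, and every other value is smaller by at least $\rho_-^k/(2B)$. This proves the bound on $\Psi$. An optimal partition has $\Pi=1$, so $\sigma_i=\pm\zeta_i$ for every $i$. This leaves at most $2^k$ choices of $\sigma$. ∎

**Proof of Lemma 8.** In each cube that meets $\mathcal X$, choose a point of $\mathcal X$ and use its decision $D^*$ on the whole cube. If $D_J(x)\ne D^*(x)$, then $\Delta(x)^2\le t$, where $t=d/J^2$. The loss is therefore at most
$$\mathbb E\big[\eta(X)\mathbb I[\Delta(X)^2\le t]\big]\le e\,\mathbb E\big[\eta(X)e^{-\Delta(X)^2/t}\big]\le eUt^{qd/2}.\qquad∎$$

**Proof of Lemma 9.** Fix $x$, and put $V=\sum_ap(a|x)f(x,a)^+\mu(a|x)$, which lies in $[0,S_f(x)]$. The conditional value of $\pi_f$ is at least
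$$\frac V{\max\{1,S_f(x)\}}\ge V-\{S_f(x)-1\}^+ .$$
Since $\mu\ge0$, we also have $V\ge\sum_ap(a|x)f(x,a)\mu(a|x)$. This proves the first claim. For the second, each of the two terms in (1) changes by at most $\mathbb E|f(X,A)-f'(X,A)|$. ∎

**Proof of Lemma 10.** Put $\kappa=Z-K+1$. By Assumption 1(a), $p(G|x)\in[1/Z,\kappa/Z]$. With $T_k$ the Chebyshev polynomial, define $h(t)=\sum_{j=0}^{k-1}h_jt^j$ by
$$1-th(t)=T_k\Big(\frac{\kappa+1-2Zt}{\kappa-1}\Big)\Big/\,T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
The denominator equals $(\rho_+^k+\rho_+^{-k})/2$, so $|1-th(t)|\le2\rho_+^k$ on $[1/Z,\kappa/Z]$. The right side factors as $\prod_{i=1}^k(1-t/t_i)$ with every $t_i\ge1/Z$. Hence $\sum_j|h_j|\le(1+Z)^k$. It remains to arrange that
$$\mathbb E\big|\langle w_G,\psi(x)\rangle-h(p(G|x))\big|\le2\Gamma/\sqrt n.\tag{8}$$

*Case 1: $H=e(1+M/k)$.* Index the features by vectors $\mathbf m=(m_a)_{a\in\mathcal A}$ of nonnegative integers with sum $|\mathbf m|<k$. There are at most $\binom{M+k}k\le H^k$ of them. Put
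$$\psi_{\mathbf m}(x)=\frac1{\sqrt k}\binom{|\mathbf m|}{\mathbf m}\prod_ap(a|x)^{m_a},\qquad w_{G,\mathbf m}=\sqrt k\,h_{|\mathbf m|}\,\mathbb I[\operatorname{supp}\mathbf m\subseteq G].$$
The multinomial probabilities of each order sum to one, so $\|\psi(x)\|\le1$. Counting coordinates gives $\|w_G\|\le\Gamma$. By the multinomial theorem, the error in (8) is zero.

*Case 2: $H=\Lambda$.* We use random features in the manner of Rahimi and Recht (2007). Let $\nu$ be the distribution with $\nu(a)\propto\sup_xp(a|x)$, and put $\ell_x(a)=p(a|x)/\nu(a)$. Then
$$0\le\ell_x\le\Lambda,\qquad\mathbb E_\nu\ell_x^2\le\Lambda,\qquad\mathbb E_\nu[\ell_x\mathbb I_G]=p(G|x).$$
Draw independent $a_{l,i}\sim\nu$ for $1\le l\le n$ and $1\le i<k$. For $0\le j<k$, define
$$\phi_{l,j}(x)=\frac1{\sqrt n}\prod_{i=1}^{j}\ell_x(a_{l,i}),\qquad\widetilde w_{l,j}=\frac{h_j}{\sqrt n}\prod_{i=1}^{j}\mathbb I[a_{l,i}\in G].$$
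Then $\|\widetilde w\|\le(1+Z)^k$. The inner product $\langle\widetilde w,\phi(x)\rangle$ is an average of $n$ independent variables with mean $h(p(G|x))$ and $L_2$ norm at most $(1+Z)^k\Lambda^{k/2}$. Its mean absolute error is therefore at most $\Gamma/\sqrt n$.

Similarly, $\|\phi(x)\|^2$ is an average of $n$ independent variables in $[0,k\Lambda^{2k}]$ with mean at most $k\Lambda^k$. Chebyshev's inequality gives
$$\Pr\{\|\phi(x)\|^2>2k\Lambda^k\}\le\min\{1,\Lambda^k/n\}\le\sqrt{\Lambda^k/n}.$$
Set $\psi(x)=0$ on this event and $\psi(x)=\phi(x)/\sqrt{2k\Lambda^k}$ otherwise, and take $w_G=\sqrt{2k\Lambda^k}\,\widetilde w$. The norm bounds hold. Since $|h(p(G|x))|\le(1+Z)^k$, the truncation adds at most $\Gamma/\sqrt n$ to the mean error. This proves (8). ∎
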